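# On the Global Convergence of a Filter Algorithm that Uses Only Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A filter algorithm for nonlinear programming is described that has no envelope, sufficient reduction test or switching condition. It only asks which of two points has the smaller objective $f$, or the smaller constraint violation $h$, so it cannot link the two numerically. We assume exact comparisons, a known ball containing the feasible set, and that $f$ and $h$ are Lipschitz and weakly convex, possibly after increasing changes of scale.

Without a constraint qualification, a single run finds $\varepsilon$-stationary points of all normalized convex monotone merit functions at once, in $\tilde O(n^2\varepsilon^{-4})$ comparisons. These include the $l_1$ penalty function for every value of its parameter. A global convergence theorem follows for smooth problems with equations and inequalities. If, in addition, an error bound holds at all feasible points and the run approaches feasibility, the algorithm returns an $\varepsilon$-Kuhn–Tucker point in $\tilde O(n^2\varepsilon^{-2})$ comparisons.

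**Keywords** nonlinear programming, global convergence, filter, multiobjective optimization, comparison oracle, complexity.

**AMS subject classifications:** 65K05, 90C30, 90C56, 90C60

## 1 Introduction

The filter of Fletcher and Leyffer [7] was intended to let a nonlinear programming (NLP) method manage without a rate of exchange between the objective $f$ and the constraint violation $h$. The convergence proof of Fletcher, Leyffer and Toint [8] does not quite achieve this. It accepts a pair $(h,f)$ only if, for each entry $(h^{(j)},f^{(j)})$ of the filter,

$$\text{either}\quad h\le\beta h^{(j)}\quad\text{or}\quad f+\gamma h\le f^{(j)},\tag{1.1}$$

and the second inequality contains a penalty function with a fixed weight. Section 4 of [8] records that both referees objected to this link, and that the authors saw no clear way to avoid it. Later filter and funnel methods, such as [21] and [12], keep a link in the envelope or in a switching condition.

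This paper shows that the link is unnecessary. Our algorithm accepts every undominated point, and its only information about the problem is the order of values of $f$ and the order of values of $h$. Its iterates do not change if these functions are replaced by $\varphi(f)$ and $\psi(h)$, for any strictly increasing $\varphi$ and $\psi$.

Although the algorithm cannot evaluate a merit function, it forces descent in all convex monotone merit functions simultaneously. We assume that the feasible set lies in a known ball, and that $f$ and $h$ are Lipschitz and weakly convex on some increasing scales. There are three results.

* Theorem 1 shows that one run finds an $\varepsilon$-stationary point of every such merit function, suitably normalized, in $\tilde O(n^2\varepsilon^{-4})$ comparisons. Here $\tilde O$ hides logarithmic factors. No constraint qualification is needed, and the merit function may be chosen after the run.
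* Theorem 2 deduces global convergence for smooth problems. The run yields a Kuhn–Tucker (KT) point, an infeasible stationary point of $h$, or a feasible point at which an error bound fails. The error bound is weaker than the Mangasarian–Fromovitz constraint qualification (MFCQ) used in [8]. No restoration phase is assumed.
* Theorem 3 and its corollary give a rate when the error bound holds at all feasible points and the run approaches feasibility. For smooth problems, the algorithm then outputs a single $\varepsilon$-KT point after $\tilde O(n^2\varepsilon^{-2})$ comparisons. The exponent of $\varepsilon$ matches that of an exact penalty method using values and derivatives [4].

The envelope is replaced by a *ruler*, a set of equally spaced points on a line segment. The values of $h$ on a ruler are unknown, but consecutive values are close on every Lipschitz scale. Comparisons with a ruler therefore allow the filter to be sampled finely on all such scales at once.

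The algorithm is not that of [8], which can fail if its envelope is simply deleted. It is also a theoretical construction, with large constants and exact comparisons. A version that uses derivatives, and the relation to earlier work, are discussed in Section 4.

## 2 A Filter Algorithm without an Envelope

We consider the problem

$$P\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I,$$

with constraint violation $h(x)=\|c_{\mathcal E}(x)\|_1+\|c^+_{\mathcal I}(x)\|_1$ and feasible set $S$. Unmarked norms are Euclidean, and $B(x,\rho)$ is a closed ball. We suppose that a ball containing $S$ in its interior is known, as happens when the constraints include simple bounds. After a change of variables this ball is $X=B(0,\frac12)$, of diameter 1. All points sampled lie in the interior of $U=B(0,2)$.

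A *comparison* takes two points and one of the functions $f$ and $h$. It reports whether the first value is less than, equal to or greater than the second.

A point $y$ *dominates* $x$ if $h(y)\le h(x)$ and $f(y)\le f(x)$. The filter is a list of points of $X$, none of which dominates another. A point $x$ that is *offered* to the filter enters it if

$$\text{either}\quad h(x)<h(y)\quad\text{or}\quad f(x)<f(y)\tag{2.1}$$

for every entry $y$. The entries that $x$ dominates are then removed. Thus a point that has been offered is dominated by some entry of every later filter. We write $a$ for the current entry with least $h$, and $b$ for that with least $f$, and hence greatest $h$.

The test (2.1) cannot just be substituted for (1.1) in the algorithm of [8]. Consider minimizing $x_2^4$ subject to $x_1/\sqrt{1+x_1^2}=0$, starting from $(1,1)$. Take a trust region radius of at least 2, and the exact Hessian of the Lagrangian, the multiplier of each quadratic subproblem being zero. Each SQP step reverses the sign of $x_1$ and multiplies $x_2$ by $\frac23$. The actual reduction $\frac{65}{81}x_2^4$ exceeds the predicted reduction $\frac23x_2^4$, so every step is accepted. Yet $h=1/\sqrt2$ throughout, and the constraint gradient vanishes nowhere.

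The *$N$-ruler* joining $p$ and $p'$ consists of the *marks* $p+\frac iN(p'-p)$, $i=0,\dots,N$. The following observation takes the place of the envelope.

**Lemma 1** *Let $u$ be 1-Lipschitz on $X$, let $p,p'\in X$, and let $u(p)\le t\le u(p')$. Then the $N$-ruler joining $p$ and $p'$ has a mark $q$ with $t\le u(q)\le t+1/N$.*

**Proof** Let $q$ be the first mark, counting from $p$, with $u(q)\ge t$. If $q=p$ then $u(q)=t$. Otherwise the previous mark has $u<t$ and lies within $1/N$ of $q$. *q.e.d.*

The algorithm runs in stages $k=2,3,\dots$. In stage $k$ we put

$$M=2^k,\qquad \eta=M^{-3},\qquad \mathcal R=\{1,\tfrac12,\tfrac14,\dots,\eta\},$$

and call the members of $\mathcal R$ *radii*. Four procedures are used. In their description $(u,w)$ stands for $(f,h)$ or $(h,f)$.

**Direction.** The procedure $\mathrm{DIR}(u,z)$, for $z\in X$, makes a sequence of tests. Put $\theta=\eta/(72n^{3/2})$ and $y_0=z$. The $t$-th test, applied to a vector $d$, compares $u(y_{t-1}+\theta^td)$ with $u(y_{t-1})$. If the former is larger, the test has sign $+1$ and $y_t=y_{t-1}+\theta^td$. Otherwise it has sign $-1$ and $y_t=y_{t-1}$. The tests are as follows.

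1. Test each coordinate vector $e_i$, and let $\bar e_i$ be $e_i$ multiplied by the resulting sign.
2. Put $j=1$. For $i=2,\dots,n$, test $\bar e_i-\bar e_j$, and set $j=i$ if the sign is positive.
3. For each $i\ne j$, bisect $[0,1]$ until the interval has length at most $\theta$. At a midpoint $\alpha$, test $\bar e_i-\alpha\bar e_j$, and keep the upper half if the sign is positive and the lower half otherwise. Let $\alpha_i$ be the final lower end, and put $\alpha_j=1$.

The procedure returns the last point $y$ of the sequence $\{y_t\}$, and the unit vector $v$ in the direction $\sum_i\alpha_i\bar e_i$.

**Subproblem.** The procedure $\mathrm{SP}(x,\rho,u,p)$ approximately minimizes $u$ on $K=X\cap B(x,\rho)$ subject to $w\le w(p)$. Put $K_1=K$. For $t=1,\dots,T=\lceil3n\ln(1/\eta)\rceil$, let $z_t$ be the centroid of $K_t$. Obtain $v$ from $\mathrm{DIR}(w,z_t)$ if $w(z_t)>w(p)$, and from $\mathrm{DIR}(u,z_t)$ otherwise. Then put

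$$K_{t+1}=\{y\in K_t: v^T(y-z_t)\le0\}.$$

The procedure returns a centroid with least $u$ among those with $w(z_t)\le w(p)$, or $x$ if there is none. We write $\mathrm{SP}(x,\rho,u)$ when the condition on $w$ is absent.

**Exploration.** To *explore* $x\in X$ is to compute, for both choices of $(u,w)$,

$$p_r=\mathrm{SP}(x,r,w)\quad(r\in\mathcal R),\qquad \mathrm{SP}(x,\rho,u,p_r)\quad(\rho,r\in\mathcal R),$$

and to offer all these points to the filter.

**Sweep.** A point $q$ *selects* the entry with least $f$ among those with $h\le h(q)$, or $a$ if there is no such entry. A *sweep* with a given set of marks first finds the entries that they select, and then explores each of them.

We can now state the algorithm. Initially the filter contains one point $x^\circ\in X$.

> **Stage $k$**
>
> **Step 1.** Explore the first $M$ points to have entered the filter (all of them, if there are fewer), even those that have since been removed.
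>
> **Step 2.** Make $M$ sweeps, each with the $M$-ruler joining the current entries $a$ and $b$.
>
> **Step 3.** Bisect the segment from $a$ to a fixed boundary point of $X$, $3k$ times. The midpoint replaces the first end if its value of $h$ is at most $h(a)$, and replaces the second end otherwise. Let $z$ be the final second end, and obtain $y^\circ$ and $v$ from $\mathrm{DIR}(h,z)$. Define $q_r=y^\circ+rv$ for $r\in\mathcal R$, and let $q^*$ be $q_r$ with $r=M^{-2}$.
>
> **Step 4.** Make $N=M^2$ blocks of $3k+1$ sweeps, using the marks $q_r$. For $i=0,\dots,N$, let $x_i$ be the entry selected by $q^*$ after $i$ blocks.
>
> **Step 5.** Output as $x^{(k)}$ the first $x_i$, $i<N$, for which no mark $q$ of the $N$-ruler joining $x_0$ and $x_N$ has $f(x_{i+1})<f(q)<f(x_i)$. If there is none, output $x_0$.

Theorems 1 and 2 rely only on Steps 1 and 2. The other steps concentrate on nearly feasible entries and pick one of them out.

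Stage $k$ makes $O(k^2M^2)$ explorations, each involving $O(k^2)$ subproblems. A subproblem makes $O(nk)$ calls of DIR, and each call uses $O(n\log(nM))$ comparisons. Filter operations and Step 5 cost less if they are done by sorting and binary search. Hence the number of comparisons up to the end of stage $k$ is

$$O\big(n^2M^2\log^6(nM)\big),\tag{2.2}$$

with an absolute constant.

## 3 A Global Convergence Proof

We call $u:U\to\mathbb R$ a *unit function* if it is 1-Lipschitz and $u+\frac12\|\cdot\|^2$ is convex. Such a function satisfies

$$u(x+s(y-x))\le(1-s)u(x)+su(y)+\tfrac12s(1-s)\|y-x\|^2,\qquad 0\le s\le1.\tag{3.1}$$

At an interior point $y$ it has subgradients $g\in\partial u(y)$, and each satisfies $\|g\|\le1$ and

$$u(x)\ge u(y)+g^T(x-y)-\tfrac12\|x-y\|^2,\qquad x\in U.\tag{3.2}$$

A *calibration* is a pair of unit functions $F=\varphi(f)$ and $H=\psi(h)$, where $\varphi$ and $\psi$ are strictly increasing and $\psi(0)=0$.

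**Standard Assumptions**

1. The feasible set $S$, which may be empty, lies in the interior of $X$.
2. A calibration exists.

These assumptions are in force throughout the section. We call $P$ *smooth* if $f$ and the $c_i$ have Lipschitz gradients on $U$. In that case $(f/\Lambda,h/\Lambda)$ is a calibration for all large $\Lambda$. The algorithm does not know a calibration. However, it only makes comparisons, so we may read $F$ and $H$ for $f$ and $h$ in its description, whichever calibration is chosen.

A *merit function* is any $\Phi=\mu(F,H)$, where $(F,H)$ is a calibration and $\mu:\mathbb R^2\to\mathbb R$ is convex and satisfies

$$\mu(s',t')-\mu(s,t)\le\max(s'-s,\ t'-t,\ 0).\tag{3.3}$$

This condition says that $\mu$ is nondecreasing and 1-Lipschitz in the $l_\infty$ norm. Examples are $H$, $\max(F-t,H)$ and $(F+\pi H)/(1+\pi)$. If $P$ is smooth, then $f+\pi h$ and $f+\pi h^2$ are positive multiples of merit functions for every $\pi>0$.

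By (3.1) and (3.3), a merit function is a unit function. We measure its stationarity at $x\in X$ by

$$\delta_\Phi(x)=\max_{y\in X}\big\{\Phi(x)-\Phi(y)-\|y-x\|^2\big\}\ge0,$$

the gap between $\Phi$ and its Moreau envelope (compare [5]). This is continuous in $x$. Since $\Phi+\|\cdot-x\|^2$ is strongly convex with modulus 1, the maximizer $\hat x$ satisfies

$$\|\hat x-x\|^2\le2\delta_\Phi(x),\qquad 2(x-\hat x)\in\partial\Phi(\hat x)+N_X(\hat x),\tag{3.4}$$

where $N_X$ is the normal cone. In particular, $\delta_\Phi(x)=0$ if and only if $x$ is stationary for $\Phi$ on $X$. We call $x$ *$\varepsilon$-stationary* if $\delta_\Phi(x)\le\varepsilon^2$.

We first analyse the procedures, with $(u,w)$ now standing for $(F,H)$ or $(H,F)$. Because DIR always moves to the worse point, by rapidly decreasing steps, all its tests describe the subgradients at one and the same point. This is so even if $u$ has kinks.

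**Lemma 2** *The output of $\mathrm{DIR}(u,z)$ satisfies $\|y-z\|\le\eta/18$ and $u(y)\ge u(z)$. For each $g\in\partial u(y)$ there is a $\lambda\ge0$ with $\|g-\lambda v\|\le\eta/2$. Moreover,*

$$u(x)\ge u(z)-\tfrac12\|x-z\|^2-\eta\qquad\text{for all }x\in X\text{ with }v^T(x-z)\ge0.\tag{3.5}$$

**Proof** Every test vector has norm at most 2, so $\|y-y_t\|\le4\theta^{t+1}$ for $t\ge0$. Also $u(y_t)$ is nondecreasing in $t$. This proves the first assertion.

Let the $t$-th test have vector $d$ and sign $s$. The other point in that test is $y'=y_t-s\theta^td$. It satisfies $u(y')\le u(y_t)\le u(y)$ and $\|y-y'\|\le4\theta^t$. Hence (3.2) gives $g^T(y-y')\ge-8\theta^{2t}$. Substituting $y-y'=(y-y_t)+s\theta^td$ and dividing by $\theta^t$, we obtain

$$s\,g^Td\ge-8\theta^t-4\theta\ge-\omega,\qquad\text{where }\omega=12\theta.$$

Write $g_i=g^T\bar e_i$. The first group of tests gives $g_i\ge-\omega$ for all $i$. The second group gives $g_j\ge g_i-n\omega$ for all $i$, since each of its tests loses at most $\omega$. Therefore every bisection interval $[\alpha^-,\alpha^+]$ for index $i$ satisfies

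$$\alpha^-g_j-n\omega\le g_i\le\alpha^+g_j+n\omega.$$

As $|g_j|\le1$, it follows that $|g_i-\alpha_ig_j|\le(n+1)\omega$. Replacing $g_j$ by $g_j^+=\max(g_j,0)$ in the product costs at most a further $\omega$. Thus

$$\Big\|g-g_j^+\sum_i\alpha_i\bar e_i\Big\|\le3n^{3/2}\omega=\eta/2.$$

Finally, let $x$ be as in (3.5), and put $\zeta=\|y-z\|$. Since $\|x-z\|\le1$, we have $g^T(x-y)\ge-\eta/2-\zeta$ and $\frac12\|x-y\|^2\le\frac12\|x-z\|^2+2\zeta$. Now (3.2) yields (3.5). *q.e.d.*

**Lemma 3** *Let $K=X\cap B(x,\rho)$ and $\xi=2\rho^2+2\eta$.*

*(i) The point $z=\mathrm{SP}(x,\rho,u)$ lies in $K$ and satisfies $u(z)\le\min_Ku+\xi$.*

*(ii) If $y\in K$ and $w(y)\le w(p)-\xi$, then $z=\mathrm{SP}(x,\rho,u,p)$ satisfies $u(z)\le u(y)+\xi$ and $w(z)\le w(p)+\xi$.*

**Proof** By Grünbaum's theorem [10], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Hence $\operatorname{vol}K_{T+1}<\eta^n\operatorname{vol}K$.

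Let $y\in K$. The subset $y+\eta(K-y)$ of $K$ has volume $\eta^n\operatorname{vol}K$, so it contains a point $y'$ that is discarded at some step $t$. We have $\|y'-y\|\le\eta$ and $\|y'-z_t\|\le2\rho$. If $\tilde u$ is the function passed to DIR at that step, then (3.5) gives

$$\tilde u(z_t)\le\tilde u(y')+2\rho^2+\eta\le\tilde u(y)+\xi.$$

This proves (i). In (ii), the choice $\tilde u=w$ would require $w(p)<w(z_t)\le w(y)+\xi$, which is false. So $\tilde u=u$ and $w(z_t)\le w(p)$, and the result follows. *q.e.d.*

The next lemma shows that one exploration serves every merit function. We put $\kappa=2^{-13}$.

**Lemma 4** *Let $x$ be explored, and let $\Phi$ be a merit function. Then there is a point $z$, either $x$ itself or a point offered during the exploration, such that*

$$\Phi(z)\le\Phi(x)-\kappa\delta_\Phi(x)+16\eta.\tag{3.6}$$

**Proof** Write $\delta=\delta_\Phi(x)$. If $\delta\le2^{17}\eta$ we take $z=x$, so suppose that $\delta>2^{17}\eta$. Put

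$$\vartheta=2^{-10},\qquad D=\vartheta\delta,\qquad \ell=\|\hat x-x\|,\qquad y=x+\vartheta(\hat x-x).$$

Since $\Phi(\hat x)=\Phi(x)-\delta-\ell^2$, inequality (3.1) gives $\Phi(y)\le\Phi(x)-D$.

Let $\rho$ be the least radius with $\rho\ge\vartheta\ell$, so that $\rho=\eta$ or $\rho<2\vartheta\ell$. By (3.4) and the bound on $\delta$, both $\rho^2$ and $\eta$ are at most $8\vartheta D$. Therefore

$$\xi=2\rho^2+2\eta\le D/32.$$

By (3.3), at least one of $F$ and $H$ falls by $D$ or more between $x$ and $y$. Call this function $w$ and the other $u$, and put $A=w(x)-w(y)\ge D$.

We look for a radius $r$ at which $A_r=w(x)-w(p_r)$ is comparable with $A$. Lemma 3(i) gives $A_\rho\ge A-\xi>A/2$, whereas $A_\eta\le\eta\le A/2$. Hence there is a radius $r$ with $2r\le\rho$ and

$$A_r\le A/2<A_{2r}.$$

The midpoint of $x$ and $p_{2r}$ lies in $X\cap B(x,r)$. By (3.1), the value of $w$ there is at most $w(x)-A/4+\rho^2/8$. Lemma 3(i) now gives $A_r\ge A/4-2\xi$. It follows that

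$$s=(A_r+2\xi)/A\in[\tfrac14,\tfrac9{16}].$$

The point $y_s=x+s(y-x)$ lies in $X\cap B(x,\rho)$, and by (3.1) it satisfies

$$w(y_s)\le w(x)-sA+\rho^2/8\le w(p_r)-\xi.$$

We may therefore apply Lemma 3(ii) to $z=\mathrm{SP}(x,\rho,u,p_r)$, obtaining

$$u(z)\le u(y_s)+\xi\le(1-s)u(x)+su(y)+2\xi,$$

$$w(z)\le w(p_r)+\xi=(1-s)w(x)+sw(y)+3\xi.$$

By (3.3) and the convexity of $\mu$,

$$\Phi(z)\le(1-s)\Phi(x)+s\Phi(y)+3\xi\le\Phi(x)-\tfrac14D+\tfrac3{32}D\le\Phi(x)-\kappa\delta.$$

*q.e.d.*

Let $\Omega$ be the closure of the set of points that enter the filter at some time. This compact set does not depend on any choice of merit function. We can now prove the main theorem.

**Theorem 1** *Let the standard assumptions hold. The following statements are true for every merit function $\Phi$.*

*(i) For each $k\ge2$, some entry $x$ explored in Step 2 of stage $k$ satisfies*

$$\delta_\Phi(x)\le2^{15}/M,\qquad \Phi(x)\le\Phi(x^\circ)+1/M.$$

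*Hence, for $0<\varepsilon\le\frac12$, after $O(n^2\varepsilon^{-4}\log^6(n/\varepsilon))$ comparisons the explored points include an $\varepsilon$-stationary point of every merit function. The implied constant is absolute.*

*(ii) Every $x\in\Omega$ satisfies $\kappa\delta_\Phi(x)\le\Phi(x)-\min_\Omega\Phi$. In particular, every minimizer of $\Phi$ over $\Omega$ is stationary for $\Phi$ on $X$.*

**Proof** (i) Let $\Phi_i$ be the least value of $\Phi$ on the filter after $i$ sweeps of Step 2, and let the entry $y$ attain it. As $\mu$ is nondecreasing, $\Phi_i$ is no greater than the value at any point offered so far. In particular $\Phi_i\le\Phi(x^\circ)$.

Since $H(a)\le H(y)\le H(b)$, Lemma 1 shows that the next sweep has a mark $q$ with $H(y)\le H(q)\le H(y)+1/M$. The entry $x$ selected by $q$ has $F(x)\le F(y)$ and $H(x)\le H(y)+1/M$. Therefore $\Phi(x)\le\Phi_i+1/M$, and Lemma 4 gives

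$$\kappa\delta_\Phi(x)\le\Phi_i-\Phi_{i+1}+1/M+16\eta.$$

We sum this over the $M$ sweeps. Because $\Phi$ varies by at most 1 on $X$, the total is at most $2+16M^{-2}\le3$. So one of these entries has $\delta_\Phi(x)\le3/(\kappa M)\le2^{15}/M$. The count of comparisons follows from (2.2).

(ii) A point $x$ that enters the filter is explored in Step 1 of all sufficiently late stages. The point $z$ in (3.6) is dominated by an entry, so $\Phi(z)\ge\min_\Omega\Phi$. Letting $k\to\infty$ in (3.6) gives the inequality at $x$. It extends to $\Omega$ by continuity. *q.e.d.*

We now apply this to $P$. The *error bound* holds at $x^*\in S$ if $\operatorname{dist}(x,S)\le Ch(x)$ for some $C$ and all $x$ near $x^*$. For a smooth problem, MFCQ at $x^*$ implies the error bound there (Robinson [19]). For a smooth problem we also have the standard fact that every element of $\pi\,\partial h(x)$ has the form $\sum_i\lambda_i\nabla c_i(x)$, where

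$$|\lambda_i|\le\pi\ \text{ for all }i,\qquad \lambda_i\ge0\ \text{ for }i\in\mathcal I,\qquad \lambda_i=0\ \text{ if }i\in\mathcal I\text{ and }c_i(x)<0.\tag{3.7}$$

Let $\Omega^*$ be the nonempty set of points with least $f$ among the minimizers of $h$ over $\Omega$.

**Theorem 2** *Let the standard assumptions hold and let $P$ be smooth. Then one of the following occurs.*

*(A) Every point of $\Omega^*$ is infeasible and is stationary for $h$ on $X$.*

*(B) Every point of $\Omega^*$ is a KT point.*

*(C) Some point of $\Omega^*$ is feasible and fails to satisfy the error bound, and hence MFCQ. It is a limit of points at which $\nabla f+\sum_i\lambda_i\nabla c_i=0$, with multipliers satisfying (3.7) for values of $\pi$ that tend to infinity.*

**Proof** Take $F=f/\Lambda$ and $H=h/\Lambda$. If $\min_\Omega h>0$, then Theorem 1(ii) with $\Phi=H$ gives (A).

Otherwise $\Omega^*$ is feasible. Let $f^*$ be the value of $f$ on it. For $\pi=1,2,\dots$, let $x_\pi$ minimize $f+\pi h$ over $\Omega$, so that

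$$f(x_\pi)+\pi h(x_\pi)\le f^*.\tag{3.8}$$

If some $x_\pi$ is feasible, then $f(x_\pi)=f^*$, and every point of $\Omega^*$ minimizes $f+\pi h$ over $\Omega$. These points are interior to $X$, so Theorem 1(ii) gives $0\in\nabla f+\pi\,\partial h$ at each of them. By (3.7) they are KT points, which is (B).

Suppose instead that every $x_\pi$ is infeasible, and let $x_\pi\to x^*$ on a subsequence. By (3.8), $x^*\in\Omega^*$. Thus $x_\pi$ is eventually interior to $X$, and its stationarity gives the multipliers in (C).

It remains to show that the error bound fails at $x^*$. Let $d_\pi=\operatorname{dist}(x_\pi,S)$, which is positive and tends to zero on the subsequence. For $\Phi=(F+\pi H)/(1+\pi)$ we have $\delta_\Phi(x_\pi)=0$. Taking $y$ in the definition of $\delta_\Phi$ to be a nearest feasible point gives

$$\pi H(x_\pi)\le d_\pi+(1+\pi)d_\pi^2.$$

Hence $H(x_\pi)/d_\pi\to0$, as required. *q.e.d.*

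For the rate of convergence, smoothness is not needed. We fix a calibration and suppose that $S$ is nonempty and that, for some $\sigma\in(0,1]$,

$$\sigma\operatorname{dist}(x,S)\le H(x)\qquad\text{for all }x\in U.\tag{3.9}$$

We consider a stage $k$ such that

$$M\ge128/\sigma^2,\qquad H(a)\le\sigma^2/16\ \text{ at the start of the stage}.\tag{3.10}$$

From here on we put $\pi=2^{12}/\sigma^4$ and $\tau=H(q^*)$. The algorithm does not know $\sigma$ or $\pi$.

**Lemma 5** *If (3.9) holds, then the exploration of $x$ offers a point $p$ with*

$$H(p)\le8H(x)^2/\sigma^2+4\eta,\qquad F(p)\le F(x)+2H(x)/\sigma+\eta.$$

**Proof** Let $r$ be the least radius with $r\ge\operatorname{dist}(x,S)$. Then $r\le\max(2H(x)/\sigma,\eta)$. By Lemma 3(i), the point $p=\mathrm{SP}(x,r,H)$ has $H(p)\le2r^2+2\eta$. Also $F(p)\le F(x)+r$. *q.e.d.*

**Lemma 6** *Let (3.9) and (3.10) hold. Then $H(a)\le9\eta$ after Step 2, and*

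$$\tfrac12\sigma r\le H(q_r)\le r+11\eta\qquad\text{for all radii }r\le\sigma/2.\tag{3.11}$$

*In particular, $64\eta\le\tau\le2M^{-2}$.*

**Proof** Each sweep of Step 2 explores $a$. By Lemma 5, it replaces $H(a)$ by at most $\frac12H(a)+4\eta$. After $M$ sweeps we have $H(a)\le2^{-M}+8\eta\le9\eta$.

The point $z$ of Step 3 is infeasible, since either it is a boundary point of $X$ or $h(z)>h(a)$. It lies within $\eta$ of a point at which $H\le H(a)$. By Lemma 2, therefore, $0<H(y^\circ)\le11\eta$. This gives the upper bound in (3.11).

Let $g\in\partial H(y^\circ)$ and $d=\operatorname{dist}(y^\circ,S)$, so that $0<d\le11\eta/\sigma$. Applying (3.2) at a nearest feasible point gives

$$0\ge H(y^\circ)-\|g\|d-\tfrac12d^2,$$

whence $\|g\|\ge\sigma-d/2$ by (3.9). From Lemma 2 and (3.10) we obtain $g^Tv\ge\|g\|-\eta\ge\frac34\sigma$. Now (3.2) gives $H(q_r)\ge\frac34\sigma r-\frac12r^2$, which implies the lower bound. The bounds on $\tau$ follow on putting $r=M^{-2}$. *q.e.d.*

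**Lemma 7** *Let (3.9) and (3.10) hold. Suppose that a point $y$ with $H(y)\le2^{-11}\sigma^4$ has been offered. Then, within $3k$ further sweeps of Step 4, a point $y'$ has been offered with*

$$H(y')\le\tau,\qquad F(y')\le F(y)+\pi H(y).$$

**Proof** If $H(y)\le\tau$ we take $y'=y$. Otherwise $H(y)>64\eta$. Let $r$ be the least radius with $r\ge2H(y)/\sigma$. Then $r\le4H(y)/\sigma\le\sigma/2$, and (3.11) gives

$$H(y)\le H(q_r)\le5H(y)/\sigma.$$

Some entry dominates $y$, so the entry $x$ selected by $q_r$ in the next sweep has $F(x)\le F(y)$ and $H(x)\le5H(y)/\sigma$. By Lemma 5, that sweep offers a point $p$ with

$$H(p)\le200H(y)^2/\sigma^4+4\eta\le\tfrac12H(y),$$

$$F(p)\le F(y)+11H(y)/\sigma^2\le F(y)+\tfrac12\pi H(y).$$

Thus $H$ is at least halved, and $F+\pi H$ does not increase. We repeat the argument with $p$ in place of $y$. Since $2^{-3k}=\eta<\tau$, at most $3k$ sweeps are needed. *q.e.d.*

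**Theorem 3** *Let the standard assumptions and (3.9) hold, and let $\Phi=(F+\pi H)/(1+\pi)$ with $\pi=2^{12}/\sigma^4$. Then the output of every stage satisfying (3.10) has*

$$H(x^{(k)})\le2\cdot4^{-k},\qquad \delta_\Phi(x^{(k)})\le2^{15}\cdot4^{-k}.$$

**Proof** By Lemma 6 we have $H(a)\le\tau$ throughout Step 4. Hence $x_i$ has least $F$ among all points offered so far with $H\le\tau$. It follows that $F(x_i)$ is nonincreasing in $i$, and that $H(x_i)\le\tau\le2M^{-2}$. This gives the first bound.

The first sweep of block $i+1$ explores $x_i$. By Lemma 4, a point $z$ has then been offered with

$$F(z)+\pi H(z)\le F(x_i)+\pi\tau-(1+\pi)\big(\kappa\delta_\Phi(x_i)-16\eta\big).\tag{3.12}$$

Since $F$ varies by at most 1 on $X$, it follows that

$$H(z)\le1/\pi+\tau+32\eta\le1/\pi+4M^{-2}\le2^{-11}\sigma^4.$$

Lemma 7 therefore applies to the remaining $3k$ sweeps of the block, and shows that $F(x_{i+1})\le F(z)+\pi H(z)$. Together with (3.12), this gives

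$$\kappa\delta_\Phi(x_i)\le F(x_i)-F(x_{i+1})+\tau+16\eta.\tag{3.13}$$

Now consider Step 5. The $N$ open intervals $(F(x_{i+1}),F(x_i))$ are disjoint. None of them contains the value of $F$ at an end of the ruler, and there are only $N-1$ other marks. So at least one interval contains the value of no mark, and the output is an $x_i$ with this property. By Lemma 1, its interval has length at most $1/N=M^{-2}$. Hence (3.13) gives

$$\kappa\delta_\Phi(x^{(k)})\le3M^{-2}+16M^{-3}\le4M^{-2}.$$

*q.e.d.*

**Corollary** *Let the standard assumptions hold and let $P$ be smooth. Suppose that the error bound holds at every feasible point, and that outcome (A) does not occur. Then, for all large $k$, there are uniformly bounded multipliers, nonnegative on $\mathcal I$, such that at $x^{(k)}$*

$$\Big\|\nabla f+\sum_i\lambda_i\nabla c_i\Big\|=O(2^{-k}),\qquad \max_i|\lambda_ic_i|=O(2^{-k}),\qquad h=O(4^{-k}).$$

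*Thus every accumulation point of $\{x^{(k)}\}$ is a KT point. The output satisfies the KT conditions to within $\varepsilon$ after $O(n^2\varepsilon^{-2}\log^6(n/\varepsilon))$ comparisons as $\varepsilon\to0$, with a constant that depends on the problem.*

**Proof** Take $F=f/\Lambda$ and $H=h/\Lambda$. The local error bounds and the compactness of $U$ give (3.9) for some $\sigma$. As (A) does not occur, $H(a)\to0$, so (3.10) holds for all large $k$.

Let $x=x^{(k)}$. By Theorem 3 and (3.4), $\|\hat x-x\|\le2^{8-k}$. Since $\operatorname{dist}(x,S)\to0$, the point $\hat x$ is eventually interior to $X$. Then (3.4) gives

$$\nabla f(\hat x)+\sum_i\lambda_i\nabla c_i(\hat x)=2\Lambda(1+\pi)(x-\hat x),$$

with multipliers satisfying (3.7) at $\hat x$. The first estimate follows because the gradients are Lipschitz. If $i\in\mathcal I$ and $\lambda_i\ne0$, then $c_i(\hat x)\ge0$, so $-O(2^{-k})\le c_i(x)\le h(x)$. For $i\in\mathcal E$ we have $|c_i(x)|\le h(x)$. The other two estimates now follow from Theorem 3, and the count from (2.2). *q.e.d.*

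## 4 Discussion

The algorithm is not proposed for practical use as it stands. The steps $\theta^t$ in DIR are extremely small, the comparisons must be exact, and centroids are expensive to compute. Theorem 1(i) shows that the explored points contain a solution for each merit function, but identifying it may require numerical values. Theorem 3 does identify its point, although the accuracy of that point depends on constants that are unknown to the algorithm.

When derivatives are available, the procedures can be replaced by more familiar ones. For a smooth problem, let $m_f(d)=f+\nabla f^Td$, and let $m_h(d)$ be the violation of the linearized constraints. The subproblem becomes the convex trust region problem

$$\text{minimize } m_u(d)\quad\text{subject to}\quad m_w(d)\le w(p),\quad x+d\in X,\quad\|d\|\le\rho,$$

with $d=0$ taken if it is incompatible. A convex quadratic term with bounded Hessian may be added to $m_f$, as in SQP. In Step 3 we take $y^\circ=z$, and let $v$ be a normalized subgradient of $h$ (any unit vector if that subgradient is zero).

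For a calibration $(f/\Lambda_f,h/\Lambda_h)$ with sufficiently large constants, the scaled models are in error by at most $\rho^2$, so Lemma 3 holds. The remaining proofs are unchanged for such calibrations, and the numbers of evaluations no longer contain the factor $n^2$. The result is a trust region filter method with the acceptance test (2.1), unaffected by separate positive rescalings of $f$ and $c$.

The stronger invariance of the comparison algorithm also removes some degeneracy. Suppose that the only constraint is $c(x)=0$, with $\nabla c\ne0$ on the feasible set, and that it is rewritten as the pair $c^2=0$, $c^3=0$. This is the pattern of the pathological example in [8], and MFCQ then fails at every feasible point. However, $c^2+|c|^3$ is an increasing function of $|c|$, so the algorithm generates exactly the same points as before.

We have not shown that the exponents are optimal. The exponent 2 in the Corollary cannot be improved by dimension-free first order methods, even without constraints [3]. Our bound depends on $n$, so this is not a matching lower bound.

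In Theorem 1(i) the best exponent is at least 2, even for $n=1$. Take $F=x$ and $H=|x-\frac14|$. For $|t|\le\frac18$, the merit function $\max(F-t,\ H-\frac14+t)$ equals $|x-t|$. If $\varepsilon<\frac12$, its $\varepsilon$-stationary points lie within $2\varepsilon^2$ of $t$. Any list that serves all merit functions therefore has at least $\varepsilon^{-2}/16$ members. The gap between the exponents 2 and 4 remains open.

The closest earlier filter method is the pattern search of Audet and Dennis [1]. It also accepts undominated points without an envelope, but it guarantees neither KT points in general nor a rate. Derivative-free methods that reach KT points under nonlinear equations combine numerical values in a penalty function or an augmented Lagrangian [2], [14]. The bound in [14] is $\tilde O(n\varepsilon^{-3})$ expected evaluations, under a regularity condition. Gratton and Toint [9] never evaluate $f$, but they use its gradient and the constraint values. The use of a penalty function only in the analysis is the "ghost penalty" idea of Facchinei et al. [6].

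The procedures DIR and SP adapt known ideas. The centroid method, and the construction of cuts for nonsmooth convex functions from sampled values, are found in Nemirovski and Yudin [15] and Protasov [18]. Nested step lengths underlie the lexicographic derivatives of Nesterov [16]. Karabag et al. [11] obtain cuts from comparisons of a smooth convex function, and the three groups of tests in DIR follow Zhang and Li [23]. Scheinberg and Xiong [20] study invariant methods for convex preferences, and Wang et al. [22] show how to visit a stationary point of a smooth nonconvex function by comparisons. The comparison methods in [11], [20], [22] and [23] treat a single function or preference, without nonlinear constraints that must themselves be learned by comparison.

In multiobjective optimization, Papadimitriou and Yannakakis [17] thin a Pareto set by a grid of numerical values. The ruler is a substitute for that grid when only order is available. The front descent methods of Lapucci et al. [13] explore from undominated points, and have complexity bounds for Pareto stationarity based on gradients and Armijo tests. Pareto stationarity for $(h,f)$ says nothing about the KT conditions, since it holds at every feasible point. For that reason Theorem 1 is concerned with each merit function individually. We know of no earlier result that achieves this from comparisons, or that bounds polynomially the number of comparisons needed to reach an approximate KT point under nonlinear equality constraints.
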